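\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\MR}{\mathcal{R}}

\title{\bf Generalized binary utilities and greedy allocations:\\
one short proof for goods and for chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive utilities are generalized binary when each resource has a price and
every agent values it either at that price or at zero. Camacho,
Fonseca-Delgado, Pino P\'erez and Tapia proved that, for $n$ agents with such
utilities over $m$ goods or $m$ chores, a greedy algorithm finds in $O(mn)$
time an allocation that maximizes utilitarian welfare, is Pareto optimal and is
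envy-free up to one resource (EF1). If the resources are sorted first, the
allocation is envy-free up to any resource of nonzero value (EFX). We give a
simpler proof of this theorem. We write the envy of one agent for another as a
sum with one term per resource and show that, if positive, it is at most its
last positive term. This single inequality gives EF1 and EFX, for goods and for
chores, with no induction and no auxiliary lemma. The same argument proves the
EFX theorem of Aleksandrov and Walsh for a wider, but still restricted, class
of utilities in which goods and chores may be mixed.
\end{abstract}

\section{Introduction}

In a resource allocation problem, finitely many indivisible resources must be
shared among agents who value them differently. The resources may be goods,
such as the objects in an estate, or chores, such as the duties of a committee.
One would like the outcome to be both fair and efficient.

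Envy cannot always be avoided, so fairness is usually expressed by
envy-freeness up to one resource (EF1) \cite{Lipton,Budish} or up to any
resource of nonzero value (EFX) \cite{Caragiannis}. Efficiency is expressed by
Pareto optimality (PO) or, more strongly, by maximal utilitarian welfare. For
general additive utilities, maximal utilitarian welfare can be incompatible
even with EF1.

Camacho et al.\ \cite{Camacho} showed that this conflict disappears for
generalized binary utilities, a class containing the binary and the identical
ones. Their algorithm gives each resource to an agent who values it most,
favoring the poorest such agent for a good and the richest for a chore. Their
main result (Theorems~7 and~8 of \cite{Camacho}) is that, when all resources
are goods or all are chores, the output is efficient and EF1, and is EFX if the
resources are sorted first.

Their proof classifies the resources for each pair of agents and then treats
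four fairness statements in turn. The simplest proof we know that covers EFX
for both goods and chores is an earlier one by Aleksandrov and Walsh \cite{AW}.
It is an induction that re-establishes EFX after every round through a case
analysis. We keep the elementary observations behind these proofs and remove
both the classification and the induction. We give:

\begin{enumerate}
\item A proof of the full theorem of Camacho et al., with the same algorithm
and running times, in which all four fairness statements follow from one chain
of three inequalities (Theorem~\ref{thm:main}).
\item A proof, by the same chain, of the theorem of Aleksandrov and Walsh for
their class of mixed scenarios (Theorem~\ref{thm:mixed}). Thus the saving over
their proof does not come from treating a narrower class.
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:po} recalls
what Pareto optimality means for these utilities. Section~\ref{sec:alg}
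presents the algorithm and the main theorem. Section~\ref{sec:limits} describes
how far the argument extends. Section~\ref{sec:related} compares it with
earlier proofs, and Section~\ref{sec:concl} concludes. The proofs and an
example are in Appendix~\ref{app}; they use no outside result.

\section{Preliminaries}\label{sec:prelim}

Let $\MA=\{1,\dots,n\}$ be the agents and $\MR=\{r_1,\dots,r_m\}$ the
resources. An allocation is a map $F:\MR\to\MA$, and $F^{-1}(i)$ is the bundle
of agent $i$. Utilities are additive: $u_i(S)=\sum_{r\in S}u_i(r)$ for
$S\subseteq\MR$. These data form a scenario \emph{for goods} if all
$u_i(r)\ge0$, and \emph{for chores} if all $u_i(r)\le0$. Running times count
arithmetic operations and comparisons.

\begin{defi}
A scenario is \emph{generalized binary} (\emph{g-binary}) if there are nonzero
reals $p_1,\dots,p_m$ such that $u_i(r_k)\in\{0,p_k\}$ for all $i$ and $k$.
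\end{defi}

\subsection{Envy, efficiency, and welfare}

The \emph{envy} of $i$ for $j$ under $F$ is $u_i(F^{-1}(j))-u_i(F^{-1}(i))$,
and $i$ \emph{envies} $j$ if this number is positive. Call $r$ \emph{removable}
for $(i,j)$ if deleting it lowers this number, that is, if
\[
F(r)=j\text{ and }u_i(r)>0,\qquad\text{or}\qquad F(r)=i\text{ and }u_i(r)<0.
\]

\begin{defi}
An allocation is \emph{EF1} if, whenever $i$ envies $j$, deleting some
removable resource makes the envy nonpositive. It is \emph{EFX} if, whenever
$i$ envies $j$, deleting any one removable resource does so.
\end{defi}

This formulation follows Aziz et al.\ \cite{ACIW}. For goods and for chores it
gives the notions used in \cite{Camacho}, with the usual convention that
nothing has to be deleted from an empty bundle.

An allocation is \emph{PO} if no other allocation makes some agent better off
and none worse off. Its \emph{utilitarian welfare} is
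\begin{equation}\label{eq:sw}
SW_u(F)=\sum_{i\in\MA}u_i(F^{-1}(i))=\sum_{r\in\MR}u_{F(r)}(r),
\end{equation}
and $MSW_u$ denotes the set of allocations that maximize it.

\section{Pareto optimality in g-binary scenarios}\label{sec:po}

For g-binary utilities the two notions of efficiency coincide. We include this
companion result for completeness; the main proof does not depend on it.

\begin{theorem}[{\cite[Theorem 3]{Camacho}}]\label{thm:po}
In a g-binary scenario for goods or for chores, an allocation is PO if and only
if it belongs to $MSW_u$.
\end{theorem}

\section{The greedy algorithm and its behavior in g-binary scenarios}
\label{sec:alg}

Algorithm~\ref{alg} is the algorithm of \cite{Camacho}. The number $v_i$
records the utility of agent $i$ for her current bundle. Camacho et al.\ break
ties by the smallest index; here they may be broken in any way.

\begin{algorithm}[ht]
\DontPrintSemicolon
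\KwIn{Agents $\MA$, resources $r_1,\dots,r_m$, utilities $u_i$}
\KwOut{An allocation $\Gamma$}
$v\gets(0,\dots,0)$\;
\For{$k\gets1$ \KwTo $m$}{
  $P_k\gets$ the set of agents $i$ for whom $u_i(r_k)$ is largest\;
  choose $h\in P_k$ with $|v_h|$ smallest\;
  $\Gamma(r_k)\gets h$ and $v_h\gets v_h+u_h(r_k)$\;
}
\Return{$\Gamma$}\;
\caption{Greedy allocation}\label{alg}
\end{algorithm}

Put $w(r)=\max_i|u_i(r)|$. Let $\Gamma^*$ be the output when the resources are
first renumbered so that $w(r_1)\ge\dots\ge w(r_m)$.

\begin{theorem}[{\cite[Theorems 7 and 8]{Camacho}}]\label{thm:main}
In a g-binary scenario for goods or for chores, $\Gamma$ and $\Gamma^*$ belong
to $MSW_u$ and are PO. Moreover, $\Gamma$ is EF1 and is computed in $O(mn)$
time, and $\Gamma^*$ is EFX and is computed in $O(m\log m+mn)$ time.
\end{theorem}

The idea is to look only at the last round that raises the envy of $i$ for $j$.
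Both agents are candidates in that round, so the choice made there shows that
$i$ was at least as rich as $j$, and hence did not envy $j$. The final envy is
therefore at most the increase in that round. If the resources are sorted, the
last increase is also the smallest. Example~\ref{ex} in the appendix shows the
computation.

\section{Scope and limits of the argument}\label{sec:limits}

Now allow utilities of both signs, and put $\alpha(r)=\max_iu_i(r)$. The
argument needs only two properties of each resource $r$:
\begin{itemize}
\item[(a)] if $u_i(r)>0$, then $u_i(r)=\alpha(r)$;
\item[(b)] if $\alpha(r)<0$, then $u_i(r)=\alpha(r)$ for every $i$.
\end{itemize}
They hold in g-binary scenarios, and they define the class in
\cite[Corollary~2]{AW}. Following that paper, the \emph{signed version} of
Algorithm~\ref{alg} chooses $h\in P_k$ with $v_h$ smallest if $\alpha(r_k)>0$,
with $v_h$ largest if $\alpha(r_k)<0$, and arbitrarily if $\alpha(r_k)=0$.

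\begin{theorem}\label{thm:mixed}
In an additive scenario where every resource satisfies (a) and (b), the output
of the signed version belongs to $MSW_u$ and is PO and EF1. It is EFX if
$|\alpha(r_1)|\ge\dots\ge|\alpha(r_m)|$.
\end{theorem}

The EFX and PO statement is due to Aleksandrov and Walsh. They also place goods
before chores of equal $|\alpha|$, which our proof does not need.

No weaker condition on individual resources can guarantee EF1 together with
maximal utilitarian welfare, whatever the algorithm.

\begin{prop}\label{prop:limit}
If $r$ violates (a) or (b), then in the additive scenario consisting of $n$
copies of $r$, no allocation in $MSW_u$ is EF1.
\end{prop}

\section{Related work}\label{sec:related}

Giving the next good to an agent whom nobody envies goes back to Lipton et al.\
\cite{Lipton}. For identical utilities, Barman et al.\ \cite{Barman} proved
that the sorted greedy allocation of goods is EFX, and Aziz and Rey \cite{AR}
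treated mixtures of goods and chores.

Camacho et al.\ \cite{Camacho} partition the resources into four classes for
each pair of agents, and introduce a fifth class common to all agents. A lemma,
resting on a three-part claim, evaluates bundles on these classes. They then
prove EF1 for goods and for chores by different arguments and extend each one
to EFX. The idea of selecting the last relevant resource appears in their
proof, and we take it from there. We need neither the classes nor the lemma.

Aleksandrov and Walsh \cite[Theorem~3 and Corollary~2]{AW} had already obtained
EFX and PO under (a) and (b), and hence for g-binary utilities. Their induction
has three cases, according to the sign of the new resource, and the first case
has two subcases. In three of these four branches, EFX is checked once for the
removal of a good and again for the removal of a chore. Their key observation,
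which we also use, is that an agent does not envy anyone who is no richer than
she is. Writing envy as a sum makes their branches unnecessary. Removing a good
and removing a chore become the same operation, the subtraction of a positive
term. No fairness property has to be carried from round to round, since the
choice among candidates is examined in only one round for each pair. All that
remains of the case analysis is the check, one sentence for each sign, that
$v_j\le v_i$ in that round.

Parts of Theorem~\ref{thm:main} also occur in later work, often under the name
\emph{restricted additive} valuations \cite{ARS}. Elkind et al.\
\cite[Theorem~3.7]{Elkind} obtain EF1 after every round, with one greedy
algorithm for goods and another for chores. Their argument for goods also
starts from the fact that a bundle is worth most to its owner. Their theorem
does not concern EFX. Akrami et al.\ \cite[Section~5]{AFMMR} compute an EFX
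allocation (there called EFX$^+$) for goods only. For a single sign and a
single fairness notion, a direct induction is also short; our comparison is
with proofs that cover goods and chores and reach EFX.

Finally, Lin et al.\ \cite{LWZ} study g-binary chores under the stronger form
of EFX in which resources of value zero may also be deleted. That property can
be achieved, but in general not together with PO.

\section{Concluding remarks}\label{sec:concl}

In g-binary scenarios for goods or for chores, the fairness of the greedy
algorithm comes down to one fact: a positive envy is at most its last increase.
EF1 follows at once, and sorting serves only to make the last increase the
smallest. Theorem~\ref{thm:main} and the algorithms are those of
\cite{Camacho,AW}. The contribution here is to derive their guarantees from
this single inequality.

\appendix
\section{Proofs and an example}\label{app}

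\noindent{\bf Theorem~\ref{thm:po}.}
{\em In a g-binary scenario for goods or for chores, an allocation is PO if and
only if it belongs to $MSW_u$.}

\begin{proof}
We use the exchange of \cite{Camacho}. A Pareto improvement raises $SW_u$, so
every member of $MSW_u$ is PO. If $F\notin MSW_u$, then by \eqref{eq:sw} there
are a resource $r_k$, with owner $i$, and an agent $j$ such that
$u_i(r_k)<u_j(r_k)$. One of these two values is $0$, so moving $r_k$ from $i$
to $j$ helps one of them and hurts nobody.
\end{proof}

\noindent{\bf Theorem~\ref{thm:main}.}
{\em In a g-binary scenario for goods or for chores, $\Gamma$ and $\Gamma^*$
belong to $MSW_u$ and are PO. Moreover, $\Gamma$ is EF1 and is computed in
$O(mn)$ time, and $\Gamma^*$ is EFX and is computed in $O(m\log m+mn)$ time.}

\begin{proof}
The algorithm maximizes each term of the last sum in \eqref{eq:sw}. Its output
is therefore in $MSW_u$, and is PO because a Pareto improvement would raise
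$SW_u$. Each round takes $O(n)$ time. Computing $w$ and sorting take
$O(mn+m\log m)$ time.

Suppose that $i$ envies $j$ in the output. The envy is $e=c_1+\dots+c_m>0$,
where
\[
c_\ell=
\begin{cases}
\phantom{-}u_i(r_\ell)&\text{if $r_\ell$ goes to $j$},\\
-u_i(r_\ell)&\text{if $r_\ell$ goes to $i$},\\
\phantom{-}0&\text{otherwise.}
\end{cases}
\]
Deleting $r_\ell$ subtracts $c_\ell$ from $e$, so the removable resources are
those with $c_\ell>0$. Let $c_k$ be the last positive term, and take $v$ at the
start of round $k$. Then
\begin{equation}\label{eq:chain}
e\;\le\;(c_1+\dots+c_{k-1})+c_k\;\le\;(v_j-v_i)+c_k\;\le\;c_k.
\end{equation}
The first inequality holds by the choice of $k$. The second holds because
$u_i(r)\le u_j(r)$ for every $r$ given to $j$. For the third, note that
$u_i(r_k)=p_k$. For goods, $r_k$ went to $j$, and $i\in P_k$ since no value of
$r_k$ is above $p_k$; hence $0\le v_j\le v_i$. For chores, $r_k$ went to $i$,
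and $j\in P_k$ since no value of $r_k$ is below $p_k$; hence $v_j\le v_i\le0$.

By \eqref{eq:chain}, deleting $r_k$ ends the envy, which proves EF1. If the
resources are sorted, every positive term $c_\ell$ has $\ell\le k$, and so
$c_\ell=w(r_\ell)\ge w(r_k)=c_k\ge e$. This proves EFX.
\end{proof}

\noindent{\bf Theorem~\ref{thm:mixed}.}
{\em In an additive scenario where every resource satisfies (a) and (b), the
output of the signed version belongs to $MSW_u$ and is PO and EF1. It is EFX if
$|\alpha(r_1)|\ge\dots\ge|\alpha(r_m)|$.}

\begin{proof}
The previous proof used the type of scenario and the choice within $P_k$ only
to show that $v_j\le v_i$ and to identify the positive terms. Let $c_\ell>0$.
If $r_\ell$ went to $j$, then $u_i(r_\ell)>0$, so (a) gives $i\in P_\ell$ and
$\alpha(r_\ell)=c_\ell>0$. If it went to $i$, then $\alpha(r_\ell)=-c_\ell<0$,
so (b) gives $j\in P_\ell$. Either way $c_\ell=|\alpha(r_\ell)|$, and the
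signed rule gives $v_j\le v_i$ at the start of round $\ell$. The previous proof
now applies with $|\alpha|$ in place of $w$.
\end{proof}

\noindent{\bf Proposition~\ref{prop:limit}.}
{\em If $r$ violates (a) or (b), then in the additive scenario consisting of
$n$ copies of $r$, no allocation in $MSW_u$ is EF1.}

\begin{proof}
Some agent $i$ has $0<u_i(r)<\alpha(r)$ or $u_i(r)<\alpha(r)<0$. By
\eqref{eq:sw}, an allocation in $MSW_u$ gives copies only to agents who value
them at $\alpha(r)$. Thus $i$ gets none and some $j$ gets at least two. In the
first case, $i$ envies $j$ by at least $2u_i(r)$, and one deletion subtracts
only $u_i(r)$. In the second, $j$ envies $i$ by at least $2|\alpha(r)|$, and
one deletion subtracts only $|\alpha(r)|$.
\end{proof}

\begin{example}\label{ex}
Consider two agents and five sorted goods, with the first tie broken in favor
of agent $1$. The last row lists the terms of the envy of $1$ for $2$.
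\begin{center}
\begin{tabular}{crrrrr}
\hline
 & $r_1$ & $r_2$ & $r_3$ & $r_4$ & $r_5$\\ \hline
$u_1$ & $6$ & $5$ & $4$ & $0$ & $2$\\
$u_2$ & $6$ & $5$ & $4$ & $3$ & $0$\\ \hline
$\Gamma^*$ & $1$ & $2$ & $2$ & $2$ & $1$\\
$c_\ell$ & $-6$ & $5$ & $4$ & $0$ & $-2$\\ \hline
\end{tabular}
\end{center}
Here $e=1$, and the last positive term is $c_3=4$. At the start of round $3$ we
have $v=(6,5)$, so \eqref{eq:chain} reads $1\le3\le3\le4$. Deleting either
removable resource, $r_2$ or $r_3$, ends the envy. Deleting $r_4$, the last
resource that agent $2$ receives, does not. This is why the proof takes the
last positive term.
\end{example}

\end{document}
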